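# Learning Mixtures and Singular Models from Samples and Qualities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quality label says whether the likelihood of a sample exceeds a threshold, and a preference says which of two samples is more likely. In a few regular families, such feedback is known to improve the estimation rate from $n^{-1/2}$ to $n^{-1}$. We give necessary and sufficient conditions for this acceleration in analytic models, including singular ones, and we decide them for Gaussian mixtures in dimension $d\ge2$. Near a location mixture with $m\ge2$ components, $n$ labeled observations are worth $n^2$ unlabeled ones. In particular, when $k$ components are fitted, the minimax rate for the mixing measure improves from $n^{-1/(4(k-m)+2)}$ to $n^{-1/(2(k-m)+1)}$. With unknown covariances there are two sharp transitions: a generic mixture is learned at rate $n^{-1}$ from qualities exactly when $k<2m$, and from preferences exactly when $k<m(m+3)/2$. The main step is a rigidity theorem for level sets, which we derive from the Ax–Schanuel theorem. We also determine the minimax rate under label flips and logistic label noise.

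## 1 Introduction

Training samples often come with a judgment, either of a single sample or of a pair. Jourdan, Yüce and Flammarion (2025) and Jourdan and Flammarion (2026) showed that deterministic judgments based on the likelihood can reduce the estimation error to order $1/n$. Their general theorems assume that the labels react at first order to every change of the parameter. They verify this for Gaussian and Laplace locations and, with qualities, for the exponential distribution. The second paper asks which structural conditions make one kind of feedback more informative than the other, and how the gain decays with noise.

We answer both questions for likelihood-based feedback in analytic models. These include singular models, where parameters are not identifiable and the Fisher information degenerates. The standard example is a finite mixture, whose parameters are learned very slowly from samples alone. Quality labels see only one level set of the density, so the central issue is how much one level set reveals about a mixture.

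**Mixture Example.** Let $p$ be a mixture of $m\ge2$ Gaussians with unknown covariances, and call $x$ good when $p(x)>c$. For a Gaussian density $g$, the perturbation $(p-c)g$ does not move the boundary of the good region. It can be realized with $m$ additional components. The perturbation $p^2$ changes no preference, and it needs $m(m+1)/2$ additional components. We prove that, generically, no perturbation can hide from the feedback with fewer components. When the covariance is known, none can hide at all.

### 1.1 Contributions

1. For Gaussian location mixtures, qualities and preferences both square the effective sample size, and hence the minimax rates (Theorem 3.1). The improved rates do not require knowing the threshold.
2. For unknown covariances, we find the exact number of fitted components at which each kind of feedback stops accelerating estimation (Theorem 3.2).
3. These results follow from a criterion for analytic models (Theorems 3.3 and 5.1) and a rigidity theorem for mixtures of polynomial exponential families (Theorem 3.5).
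4. We give the minimax interpolation between $n^{-1}$ and $n^{-1/2}$ under noisy labels (Theorem 4.1).

The model is fixed throughout. Our constants come from compactness and are not explicit, and we make no computational claims.

### 1.2 Related Work

**Feedback-based Estimation.** The two papers above are the closest work, and we adopt their idea of constraining a sample-only estimator to agree with the labels. Rates $1/n$ caused by discontinuities are classical (Ibragimov and Has'minskii, 1981). Comparisons have also been used for regression (Xu et al., 2020) and for eliciting densities (Mikkola et al., 2025).

**Mixtures and Singular Models.** Heinrich and Kahn (2018) found the sample-only local minimax rate for the mixing measure. Wu and Yang (2020) and Doss et al. (2023) treat Gaussian location mixtures, and Ho and Nguyen (2016) treat unknown covariances. Normalized differences of mixtures are studied by Gassiat and van Handel (2014). The use of ideals of analytic functions in singular statistics follows Watanabe (2009).

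**Algebraic Tools.** Our transcendence input is the theorem of Ax (1971). Deducing common factors from common zeros of exponential polynomials is a familiar use of Schanuel-type statements (D'Aquino et al., 2014). Lemma C.3 is a monomial form of the Levi-form argument for maps between hyperquadrics (Baouendi and Huang, 2005). Lemma C.4 is a special case of Green's (1989) restriction theorem, applied to such maps by Grundmeier et al. (2014). We include short proofs of both.

## 2 Problem statement

**Analytic Models.** Let $d\ge2$. Let $\mathcal B$ be the Banach space of $C^2$ functions on $\mathbb R^d$ with norm $\|f\|_{\mathcal B}=\sup_x e^{|x|/2}\max_{|\beta|\le2}|\partial^\beta f(x)|$. The following assumption is always in force.

**Assumption 2.1.** The model $\mathcal F=\{p_a:a\in A\}$ consists of positive densities, not all equal, and $A$ is a compact convex subset of a Euclidean space. The map $a\mapsto p_a\in\mathcal B$ is real-analytic on a neighborhood of $A$. For some $R$, all $p\in\mathcal F$ satisfy $\langle x,\nabla\log p(x)\rangle\le-|x|$ when $|x|\ge R$.

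**Mixtures.** Let $Q_0,T_1,\dots,T_s$ be polynomials vanishing at $0$, with the $T_i$ linearly independent. Let $\varphi_\theta$ be the density proportional to $e^{Q_\theta}$, where $Q_\theta=Q_0+\langle\theta,T\rangle$. Let $\Theta$ be compact and convex with nonempty interior. We require the tail inequality of Assumption 2.1 for $\varphi_\theta$, uniformly on a neighborhood of $\Theta$.

The class $\mathcal F_k$ of mixtures $\sum_{i\le k}w_i\varphi_{\theta_i}$ with $\theta_i\in\Theta$ then satisfies Assumption 2.1. Indeed, $|e^{Q_\theta(x)}|\le Ce^{-|x|}$ for complex $\theta$ near $\Theta$, and derivatives in $x$ only add polynomial factors. Weights may vanish and components may merge. The main examples are:

- $\mathcal F_k^{\rm loc}$, Gaussians with identity covariance, where $Q_0=-|x|^2/2$ and $T=x$;
- $\mathcal F_k^{\rm cov}$, Gaussians with unknown means and covariances, where $Q_0=0$ and $T=(x_i,x_ix_j)_{i\le j}$.

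**Feedback.** We observe $n$ independent copies of one of the following, where $X,Y\sim p$ are independent.

- *Qualities:* $(X,\mathbf 1\{p(X)>c\})$, with the threshold $c$ known or unknown. This corresponds to the reward $\log p+\eta$ with $c=e^{-\eta}$.
- *Preferences:* $(X,Y,\mathbf 1\{p(X)>p(Y)\})$.

**Goal: Local Minimax Rates.** Fix $p^\star\in\mathcal F$ and $0<c<\max p^\star$. We study
$$\mathcal R_n=\inf_{\hat p}\ \sup_{p\in\mathcal F,\ \|p-p^\star\|_1\le r}\mathbb E_p\|\hat p-p\|_1$$
for any sufficiently small fixed $r>0$. An unknown threshold ranges over $[c-r,c+r]$. For mixtures, $\mathcal R_n^W$ denotes the same risk for the mixing measure in the Wasserstein distance $W_1$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\mathcal F,p^\star,c,r$.

A point $x$ is *regular* if $\nabla p^\star(x)\ne0$. Lower bounds use the following nondegeneracy condition.

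**Assumption 2.2.** For qualities, every point of $\{p^\star=c\}$ is regular. For preferences, the Hessian of $p^\star$ is invertible at every critical point.

**Outline.** Section 3 treats deterministic feedback, Section 4 treats noise, and Section 5 gives the general lower bound. Proofs are in the appendices.

### 2.1 Sample-only Estimation

**Lemma 2.3.** *The functions $(q-p)/\|q-p\|_1$, for distinct $p,q\in\mathcal F$, form a relatively compact subset of $\mathcal B$. Moreover, there are finitely many bounded functions $h_j$ such that $\|q-p\|_1\asymp\max_j|\int h_j(q-p)|$ on $\mathcal F$.*

Let $\tilde p\in\mathcal F$ minimize the largest deviation from the empirical means of the $h_j$. Hoeffding's inequality gives
$$\mathbb P_p(\|\tilde p-p\|_1>t)\le Ce^{-nt^2/C}.\tag{1}$$
Thus $\mathcal R_n\lesssim n^{-1/2}$ always.

## 3 Estimators for deterministic feedback

Let $\mathcal C_n$ be the set of $q\in\mathcal F$ that reproduce all observed labels. When the threshold is unknown, $q$ may use any threshold. The *projection estimator* $\hat p$ is an element of $\mathcal C_n$ closest to $\tilde p$ in $L^1$, up to $1/n$. It does not depend on $p^\star$, and it attains all the rates in this section.

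For mixtures, write $p^\star=\sum_{i\le m}w_i\varphi_{\theta_i}$ with distinct $\theta_i$, positive weights and $m\le k$.

**Theorem 3.1 (Known covariance).** *Consider $\mathcal F_k^{\rm loc}$ with preferences, or with qualities at a known or unknown threshold.*

*(a) If $m\ge2$ and Assumption 2.2 holds, then*
$$\mathcal R_n\asymp n^{-1},\qquad \mathcal R_n^W\asymp n^{-1/(2(k-m)+1)}.$$

*(b) Under the same conditions, uniformly near $p^\star$, one can simulate $N$ unlabeled samples from $n$ labeled observations with total variation error $O(\sqrt N/n)$. For preferences or a known threshold, one can conversely simulate $n$ labeled observations from $N$ unlabeled samples with error $O(n/\sqrt N)$.*

*(c) If $d\ge2k$ and $c<(2\pi)^{-d/2}/k$, the minimax rates over the whole class are $n^{-1}$ in $L^1$ and $n^{-1/(2k-1)}$ in $W_1$.*

The corresponding sample-only rates in $W_1$ are $n^{-1/(4(k-m)+2)}$ and $n^{-1/(4k-2)}$. Part (b) extends the comparison to every decision problem with bounded loss.

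**Theorem 3.2 (Unknown covariances).** *Consider $\mathcal F_k^{\rm cov}$ with $m\ge2$. For almost every $(\theta_1,\dots,\theta_m)$ and almost every $(w,c)$ with $c<\max p^\star$, the order of $\mathcal R_n$ is as follows.*

| Fitted components | Qualities, known threshold | Preferences |
|---|---|---|
| $m\le k<2m$ | $n^{-1}$ | $n^{-1}$ |
| $2m\le k<m(m+3)/2$ | $n^{-1/2}$ | $n^{-1}$ |
| $k\ge m(m+3)/2$ | $n^{-1/2}$ | $n^{-1/2}$ |

*The fast rates hold for every $\Theta$ containing the $\theta_i$. The slow rates hold once $\Theta$ is large enough, depending on $p^\star$ and $c$.*

*For $m=1$ and large $\Theta$, preferences give $n^{-1/2}$. Qualities then give $n^{-1}$ if and only if $k=1$ and $\log(1/c)$ differs from the entropy of $p^\star$.*

### 3.1 Structural Conditions

A *tangent direction* is a limit in $\mathcal B$ of $(q_j-p_j)/\|q_j-p_j\|_1$, where $p_j\ne q_j$ both tend to $p^\star$ in $\mathcal F$. By Lemma 2.3, the tangent directions form a compact set $\mathcal T$. Each $f\in\mathcal T$ is nonzero and has $\int f=0$.

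Let $V_t$ be the set of regular points with $p^\star=t$. Each kind of feedback has its own condition.

- **(Q)** Known threshold: no $f\in\mathcal T$ vanishes identically on $V_c$.
- **(U)** Unknown threshold: no $f\in\mathcal T$ is constant on $V_c$.
- **(P)** Preferences: every $f\in\mathcal T$ is nonconstant on some $V_t$.

**Theorem 3.3.** *If the condition for the feedback holds, then for all $p$ near $p^\star$ and all $t>0$,*
$$\mathbb P_p(\|\hat p-p\|_1>t)\le Ce^{-nt/C}.$$

**Qualities versus Preferences.** Under Assumption 2.2 these conditions are also necessary for the rate $1/n$ (Theorem 5.1). Since (U) implies both (Q) and (P), qualities can achieve this rate when preferences cannot only because the value of the threshold is known. Theorem 3.2 shows that neither of (Q) and (P) implies the other.

### 3.2 Rigidity of Level Sets

**Assumption 3.4.** At some $x_0\in V_c$, the vectors $\nabla Q_{\theta_1}(x_0),\dots,\nabla Q_{\theta_m}(x_0)$ span a space of dimension at least two.

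If $Q_0$ lies in the span of the $T_i$, it can be absorbed into $\theta$. The next theorem therefore covers both possibilities for $Q_0$.

**Theorem 3.5.** *Consider $\mathcal F_k$ under Assumption 3.4.*

*(a) Suppose $Q_0\notin\operatorname{span}(T_i)$. If a finite sum $\sum_\theta P_\theta\varphi_\theta$ with polynomial coefficients is constant on $V_c$ near $x_0$, then it is a scalar multiple of $p^\star$. Conditions (Q), (U) and (P) hold for every $k$.*

*(b) Suppose $Q_0=0$ and $\theta_1,\dots,\theta_m$ are linearly independent over $\mathbb Q$. Then (P) holds when $k<m(m+3)/2$. Outside a null set of pairs $(w,c)$, (Q) holds when $k<2m$.*

In case (a), an arbitrarily small piece of one level set determines $p^\star$ among all finite mixtures from the family.

**Proof Intuition.** Tangent directions are sums of polynomials times exponentials of polynomials. Assumption 3.4 forces the level set to be transcendental. Ax's theorem then shows that any such sum vanishing on it is divisible by $p^\star-c$. In case (a), no nonzero tangent direction has this form. In case (b), we count the components that such a multiple needs.

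## 4 Noisy qualities

For a known threshold, $\gamma\in(0,1]$ and $\tau\in[0,1]$, let the label equal one with probability $W(\log(p(X)/c))$, where
$$W(v)=\tfrac12\big(1+\gamma\tanh(v/2\tau)\big).$$
For $\tau=0$, replace $\tanh(v/2\tau)$ by the sign of $v$. This is logistic noise at temperature $\tau$, followed by a flip with probability $(1-\gamma)/2$.

**Theorem 4.1.** *Under (Q) and Assumption 2.2, uniformly in the known values of $\gamma$ and $\tau$,*
$$\mathcal R_n\lesssim\min\left\{\frac1{\sqrt n},\ \frac1{\gamma^2n}+\frac1\gamma\sqrt{\frac\tau n}\right\}.$$
*For mixtures with $m\ge2$, the reverse inequality also holds.*

The rate $1/n$ thus survives any fixed flip probability below $1/2$, and it survives logistic noise exactly when $\tau=O(1/n)$. The case $\tau=0$ proves, for these models, the transition at $\gamma\asymp n^{-1/4}$ predicted heuristically by Jourdan and Flammarion (2026).

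## 5 Minimax lower bound

Let $\operatorname{err}(p,q)$ be the probability under $p$ that $p$ and $q$ assign different deterministic labels.

**Theorem 5.1.** *Under Assumption 2.2, $\operatorname{err}(p,q)\lesssim\|p-q\|_1$ for $p$ near $p^\star$ and all $q\in\mathcal F$, and $\mathcal R_n\gtrsim1/n$. If the condition (Q), (U) or (P) for the feedback fails, then $\limsup_n n\mathcal R_n=\infty$.*

## 6 Conclusion

In analytic models, the value of likelihood feedback is determined by the restrictions of tangent directions to level sets. For mixtures this becomes an algebraic question. Qualities miss multiples of $p^\star-c$, while preferences miss polynomials in $p^\star$.

We have not determined the local rates at a single Gaussian in $\mathcal F_k^{\rm loc}$ when $2\le d<2k$. Explicit constants and efficient algorithms also remain open.

## References

- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
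- M. S. Baouendi and X. Huang. Super-rigidity for holomorphic mappings between hyperquadrics with positive signature. *J. Differential Geom.* 69, 2005.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 1983.
- P. D'Aquino, A. Macintyre and G. Terzo. From Schanuel's conjecture to Shapiro's conjecture. *Comment. Math. Helv.* 89, 2014.
- N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51, 2023.
- E. Gassiat and R. van Handel. The local geometry of finite mixtures. *Trans. Amer. Math. Soc.* 366, 2014.
- M. Green. Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann. *Lecture Notes in Math.* 1389, 1989.
- D. Grundmeier, J. Lebl and L. Vivas. Bounding the rank of Hermitian forms and rigidity for CR mappings of hyperquadrics. *Math. Ann.* 358, 2014.
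- P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2018.
- N. Ho and X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* 44, 2016.
- I. Ibragimov and R. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.
- M. Jourdan and N. Flammarion. Learning distributions from samples and qualities. arXiv:2610.17956, 2026.
- M. Jourdan, G. Yüce and N. Flammarion. Learning parametric distributions from samples and preferences. *ICML*, 2025.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 1973.
- P. Mikkola, L. Acerbi and A. Klami. Score-based density estimation from pairwise comparisons. arXiv:2510.09146, 2025.
- S. Watanabe. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, 2009.
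- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.
- Y. Xu, S. Balakrishnan, A. Singh and A. Dubrawski. Regression with comparisons: Escaping the curse of dimensionality with ordinal information. *JMLR* 21, 2020.

## A Outline

Appendices B to E prove the results of Sections 2 to 5, in order. Appendix E depends only on Appendix B.

Write $M=\|q-p\|_1$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le M$. Let $H_{\rm obs}$ be the same distance between the laws of one labeled observation. For deterministic feedback, splitting according to whether the labels agree gives
$$H_{\rm obs}^2\lesssim H^2(p,q)+\operatorname{err}(p,q).\tag{2}$$
We use Le Cam's two-point bound: if $H_{\rm obs}^2\le1/(4n)$, the minimax risk in any metric is at least a quarter of the distance between $p$ and $q$.

## B Proofs of Section 2

**Lemma B.1.** *Let $g$ be a real-analytic map from an open subset of a Euclidean space to a Banach space. Suppose $a_j\to a$ in this set and $g(a_j)\ne0$. Then a subsequence of $g(a_j)/\|g(a_j)\|$ converges to a finite linear combination of derivatives of $g$ at $a$, order zero included.*

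*Proof.* The ring of real-analytic germs at $a$ is Noetherian. Let $\mathfrak m$ be its maximal ideal, and let $I$ be generated by the germs $\lambda\circ g$ for continuous linear functionals $\lambda$. Every element of $I$ is $O(\|g\|)$ near $a$. By the Artin–Rees lemma, $I\cap\mathfrak m^{J+1}\subset\mathfrak mI$ for some $J$.

Let $E$ be the span of the derivatives of $g$ at $a$ of order at most $J$. If $\lambda$ vanishes on $E$, then $\lambda\circ g\in I\cap\mathfrak m^{J+1}$. Hence
$$|\lambda(g(a_j))|\le C_\lambda|a_j-a|\,\|g(a_j)\|\quad\text{for all }j.$$
The uniform boundedness principle, applied in the quotient by $E$, gives $\operatorname{dist}(g(a_j),E)\le C|a_j-a|\,\|g(a_j)\|$. Since $E$ is finite-dimensional, the claim follows. ∎

**Proof of Lemma 2.3.** Apply Lemma B.1 to $g(a,b)=p_b-p_a$. The closure of the set of $(q-p)/\|q-p\|_{\mathcal B}$ is a compact subset of the unit sphere. The $L^1$ norm is continuous and positive on it, so
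$$\|q-p\|_{\mathcal B}\asymp\|q-p\|_1.\tag{3}$$
This proves the first claim. For the second, take the signs of the functions in a finite $1/4$-net, in $L^1$, of the normalized differences. ∎

Let $g_{p,E}$ be the density of the measure $\mathbb P_p(X\in E,\ p(X)\in\cdot\,)$.

**Lemma B.2.** *The following hold uniformly for $p$ close enough to $p^\star$.*

*(a) If $E$ is a small ball around a regular point $x$, then $g_{p,E}\gtrsim1$ on a fixed interval around $p^\star(x)$.*

*(b) If $E$ is a compact set of regular points, then $g_{p,E}\le C_E$.*

*(c) Suppose the critical points of $p^\star$ are nondegenerate. For every $\delta>0$, some compact set $E$ of regular points has $\|g_{p,E^c}\|_2\le\delta$.*

*Proof.* By (3), $p$ is close to $p^\star$ in $C^2$. Near a regular point we can use $p$ as a coordinate, with Jacobian bounded above and below. This proves (a) and (b).

For (c), $p^\star$ has finitely many critical points. Near each, $p$ has a unique critical point $x_p$, and $|\nabla p(x)|\asymp|x-x_p|$. The shell $u\le|x-x_p|\le2u$ has mass $O(u^d)$. It is covered by boundedly many balls of radius $O(u)$, on each of which some directional derivative is $\gtrsim u$. Its contribution to the density is therefore $O(u^{d-2})$ in supremum norm and $O(u^{d-1})$ in $L^2$. Summing over dyadic $u\le u_0$ gives $O(u_0)$.

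Along rays in $\{|x|\ge R\}$, the function $p$ decreases with slope at least $p$ in modulus, and $p\le Ce^{-|x|}$. In polar coordinates, the region $|x|\ge R'\ge R$ thus contributes at most $C\log^{d-1}(C/t)\mathbf 1\{t\le Ce^{-R'}\}$ at $t$. This tends to zero in $L^2$ as $R'\to\infty$. ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 3.3

Let $p\ne q$ be within $2r$ of $p^\star$, and put $f=(q-p)/M$. By Lemma 2.3, the distance from $f$ to $\mathcal T$ tends to zero uniformly as $r\to0$. By compactness of $\mathcal T$, there are $\kappa>0$ and finitely many regular points $x_j$ such that, for small $r$, every such $f$ satisfies:

- under (Q), $|f(x_j)|\ge\kappa$ for some $x_j\in V_c$;
- under (U), $|f(x_i)-f(x_j)|\ge\kappa$ for some $x_i,x_j\in V_c$;
- under (P), the same inequality for some pair with $p^\star(x_i)=p^\star(x_j)$.

The functions $f$ are uniformly Lipschitz. Choose balls $B_j$ around $x_j$ on which $|f-f(x_j)|\le\kappa/4$, and decrease $r$ so that Lemma B.2(a) applies to them.

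Consider qualities. Write $c$ for the true threshold and $c'$ for the one used by $q$, with $c'=c$ when it is known. On some $B_j$, the function $(q-c')-(p-c)$ has constant sign and modulus at least $\kappa M/4$. Fix $t\le2$ and consider the events
$$\{X\in B_j,\ 0<\pm(p(X)-c)<\kappa t/4\}.$$
If each occurs in the sample, then every such $q$ with $M\ge t$ mislabels an observation.

For preferences, $(q(x)-q(y))-(p(x)-p(y))$ has constant sign and modulus at least $\kappa M/2$ on some $B_i\times B_j$ with $p^\star(x_i)=p^\star(x_j)$. The same conclusion holds for the events
$$\{(X,Y)\in B_i\times B_j,\ 0<\pm(p(X)-p(Y))<\kappa t/4\}$$
indexed by these pairs.

By Lemma B.2(a), each of these finitely many events has probability $\gtrsim t$. They all occur except with probability $Ce^{-nt/C}$. Finally, $p\in\mathcal C_n$ implies $\|\hat p-p\|_1\le2\|\tilde p-p\|_1+1/n$. If $\|p-p^\star\|_1\le r$, then (1) places $\hat p$ within $2r$ of $p^\star$ except with probability $Ce^{-n/C}$. ∎

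### C.2 Tangent Directions of Mixtures

We use the standard fact that exponentials of distinct polynomials vanishing at $0$ are linearly independent over $\mathbb R[x]$. Call a parameter *new* if it is not one of $\theta_1,\dots,\theta_m$.

**Lemma C.1.** *Each $f\in\mathcal T$ is a finite sum $\sum_{\theta\in\Theta}P_\theta\varphi_\theta$ with polynomial coefficients. There are sets $S_+,S_-$, each of size at most $k-m$, such that for new $\theta$:*

- *if $\theta\notin S_-$, then $P_\theta$ is a nonnegative constant;*
- *if $\theta\notin S_+$, then $P_\theta$ is a nonpositive constant.*

*Proof.* Pass to a subsequence along which all parameters of $p_j$ and $q_j$ converge. Write $q_j-p_j=\sum_\theta g_{j,\theta}$, grouping components by their limit $\theta$. Put $N_j=\max_\theta\|g_{j,\theta}\|_{\mathcal B}$.

Parameter derivatives of $\varphi_\theta$ are polynomial multiples of $\varphi_\theta$. By Lemma B.1, along a subsequence each $g_{j,\theta}/N_j$ converges to such a multiple. These limits are not all zero, so their sum is nonzero. Hence $f$ is a positive multiple of this sum.

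Let $S_+$ and $S_-$ be the new limit parameters of $q_j$ and $p_j$, respectively. Both limiting mixtures equal $p^\star$, so both contain $\theta_1,\dots,\theta_m$, and $|S_\pm|\le k-m$. If a new $\theta$ is outside $S_-$, then $g_{j,\theta}$ is a nonnegative combination of densities tending to $\varphi_\theta$. Its normalized limit is a nonnegative multiple of $\varphi_\theta$. The other case is symmetric. ∎

### C.3 Vanishing Implies Divisibility

We use Theorem 3 of Ax (1971). Let $K$ be a field of characteristic zero with derivations $\partial_l$ and common field of constants $K_0$. Suppose $y_1,\dots,y_h\in K$ are $\mathbb Q$-linearly independent modulo $K_0$, and $z_i\in K^\times$ satisfy $\partial_lz_i=z_i\partial_ly_i$. Then
$$\operatorname{trdeg}_{K_0}K_0(y,z)\ge h+\operatorname{rank}(\partial_ly_i).$$

Under Assumption 3.4, let $V$ be a small piece of $V_c$ around $x_0$, parametrized analytically by a ball in $\mathbb R^{d-1}$.

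**Lemma C.2.** *Let $y_1,\dots,y_h$ be real polynomials that are $\mathbb Q$-linearly independent modulo constants. Put $z_i=e^{y_i}$ and $\mathcal A=\mathbb R[x][z_1^{\pm1},\dots,z_h^{\pm1}]$. If $p^\star-c$ is an irreducible element of $\mathcal A$, then it divides every element of $\mathcal A$ that vanishes on $V$.*

*Proof.* Let $K$ be the fraction field of the analytic functions on $V$, with its $d-1$ coordinate derivations. Its constants are $\mathbb R$. Suppose polynomials $u_1,\dots,u_b$ are $\mathbb Q$-independent modulo constants *on $V$*. Then, inside $K$,
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,e^{u_1},\dots,e^{u_b})\ge b+d-1.\tag{4}$$
Indeed, if the $du_i$ have rank $\varrho$, Ax's theorem gives $b+\varrho$ for the subfield $\mathbb R(u,e^u)$. We can then adjoin $d-1-\varrho$ coordinates $x_j$, each of which increases the rank of the differentials. Each also increases the transcendence degree, because an algebraic extension does not enlarge the span of the differentials.

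We claim that no nonzero polynomial vanishes on $V$. Otherwise $\operatorname{trdeg}\mathbb R(x)\le d-1$ in $K$. Take for $u$ a basis of the group generated by the restrictions $Q_{\theta_i}|_V$, modulo constants. By (4), the $e^{u_j}$ are algebraically independent. The equation $p^\star=c$ on $V$ has the form
$$\sum_iv_ie^{\langle\alpha_i,u\rangle}=c,\qquad v_i>0,\ \alpha_i\in\mathbb Z^b.$$
Positive coefficients cannot cancel, so every $\alpha_i$ is zero. All the $Q_{\theta_i}$ are then constant on $V$, and their gradients at $x_0$ are normal to $V$. This contradicts Assumption 3.4.

The $y_i$ therefore remain independent modulo constants on $V$. The ring $\mathcal A$ is a unique factorization domain of dimension $d+h$. By (4), the kernel of the restriction map $\mathcal A\to K$ is a prime ideal of height at most one. It contains the nonzero prime ideal $(p^\star-c)$, so the two are equal. ∎

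### C.4 Multiples of a Linear Polynomial

Let $m\ge2$ and $\ell=Y_1+\dots+Y_m-c$ in $\mathbb R[Y_1^{\pm1},\dots,Y_m^{\pm1}]$. Put $D_i=Y_i\,\partial/\partial Y_i$. These operators multiply each monomial by a scalar, and $D_i\ell=Y_i$.

**Lemma C.3.** *Every nonzero multiple $F$ of $\ell$ has at least $m$ nonzero coefficients of the same sign.*

*Proof.* For large $C$, the operator $D_1+C$ preserves the signs of the coefficients and lowers the multiplicity of $\ell$ by exactly one. We may therefore assume $F=\ell G$ with $\ell\nmid G$. Choose a point with positive coordinates where $\ell=0$ and $G\ne0$. Changing the sign of $F$ if needed, assume $G>0$ there.

Split $F=F_+-F_-$ according to the signs of the coefficients. Near this point, $\log F_+-\log F_-=\ell u$ with $u$ smooth and positive. Work in the coordinates $\log Y_i$. On the tangent space $\{d\ell=0\}$, the Hessian of $\ell u$ is $u\operatorname{diag}(Y)$, which is positive definite.

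Since $\log F_-$ is convex, the Hessian of $\log F_+$ has rank at least $m-1$. The logarithm of a sum of $b$ exponentials of affine functions has Hessian of rank at most $b-1$. So $F_+$ has at least $m$ terms. ∎

**Lemma C.4.** *Let $S$ be a finite set of Laurent monomials and $U=\{G:\ell G\in\operatorname{span}S\}$. If $\dim U\ge2$, then $|S|\ge2m+1$. If $\dim U\ge3$, then $|S|\ge3m$.*

*Proof.* Let $\bar U$ be the image of $U$ modulo $\ell$. The $D_i$ preserve $\operatorname{span}S$, and $D_i(\ell G)\equiv Y_iG\pmod\ell$. By rank–nullity,
$$|S|\ge\dim U+\dim\sum_iY_i\bar U.$$
Substitute $cY_i/\sum_jY_j$ for $Y_i$ and clear denominators. This identifies $\bar U$ with a space of homogeneous polynomials in $m$ variables. If $\dim\bar U\ge b$, that space has $b$ distinct leading monomials. Each has $m$ multiples by a variable, and any two share at most one such multiple. Hence
$$|S|\ge\dim U+bm-\binom b2.$$
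If $U\to\bar U$ is injective, the choices $b=2$ and $b=3$ prove the lemma.

Otherwise, $\operatorname{span}S$ contains $\ell^jG$ with $j\ge2$ and $\ell\nmid G$. Applying $D_1$ repeatedly, we may take $j=2$. The elements $D_i(\ell^2G)$ show that $\bar U$ contains all the $Y_i\bar G$. Thus $\dim\bar U\ge m$ and $\dim U\ge m+1$. The choice $b=2$ gives $|S|\ge3m$. ∎

### C.5 Proof of Theorem 3.5

**Case (a).** Let $f=\sum_\theta P_\theta\varphi_\theta$ equal $\lambda$ on $V$. Take $y_1=Q_0$. Let $y_2,\dots,y_h$ be a basis of the group generated by the polynomials $\langle\theta,T\rangle$ occurring in $f$ and $p^\star$. Then
$$p^\star-c=z_1F-c,\qquad f-(\lambda/c)p^\star=z_1G,$$
where $F\ne0$ and $G$ do not involve $z_1$. The first element is irreducible, since it is linear in $z_1$ and $c$ is a unit. By Lemma C.2, it divides the second.

A nonzero multiple of $z_1F-c$ involves at least two powers of $z_1$. So $G=0$ and $f=(\lambda/c)p^\star$. A tangent direction cannot have this form, because it is nonzero with integral zero. With Lemma C.1, this proves (U), and hence (Q) and (P).

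**Case (b), setup.** Put $Y_i=w_i\varphi_{\theta_i}$, so that $p^\star-c=\ell$. Given $f\in\mathcal T$, extend $Q_{\theta_1},\dots,Q_{\theta_m}$ to a basis of the rational span of these polynomials and the exponents of $f$. Dividing by a common denominator $N$ gives a ring $\mathcal A$ that contains $f$, with $Y_i=z_i^N$ for $i\le m$.

The polynomial $z_2^N+\dots+z_m^N-c$ is square-free and is not a unit. By Eisenstein's criterion in $z_1$, the element $\ell$ is irreducible. So Lemma C.2 applies.

**Preferences.** Suppose $f$ is constant on every $V_t$. Assumption 3.4 also holds at all levels $t$ near $c$. Put $\sigma=\sum_{i\le m}z_i^N$. By Lemma C.2, $\sigma-t$ divides $f-\lambda(t)$ for these $t$, for some constants $\lambda(t)$.

Regard $x$ and $z$ as independent variables. Then $df\wedge d\sigma=0$ on an open set, and hence identically. It follows that $f$ depends only on $Y_1,\dots,Y_m$, and that all its partial derivatives in these variables are equal. The same holds for each homogeneous part, so the part of degree $e\in\frac1N\mathbb Z$ in $Y$ equals $b_e\sigma^e$.

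Since $\sigma$ is square-free and is not a unit in $\mathcal A$, a nonzero $b_e$ forces $e$ to be a nonnegative integer. Thus $f$ is a polynomial in $p^\star$. It has no constant term because it is integrable. Its degree is at least two because $f\ne0$ and $\int f=0$. Its top-degree part has at least $m(m+1)/2$ monomials, all new and with coefficients of one sign. Lemma C.1 gives $k-m\ge m(m+1)/2$, which proves the claim about (P).

**Qualities.** Suppose $k-m\le m-1$ and $f$ vanishes on $V_c$. Then $\ell$ divides $f$. We reach a contradiction in three steps.

*Step 1: $f\in\mathbb R[x][Y^{\pm1}]$.* Group the terms of $f$ by the cosets of $\sum_i\mathbb Z\theta_i$. Multiplication by $\ell$ preserves cosets, so each group is a multiple of $\ell$. In a nontrivial coset, all parameters are new. If such a group is nonzero, factor out one exponential and evaluate the polynomial coefficients at a point where they do not all vanish. By Lemma C.3, at least $m$ of the resulting coefficients have the same sign. Then $|S_+|\ge m$ or $|S_-|\ge m$, contradicting Lemma C.1.

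*Step 2: the monomials of $f$ determine it up to a scalar.* Let $\nu$ be the number of new monomials of $f$. Then $\nu\le|S_+|+|S_-|\le2m-2$. The monomial $1$ does not occur, since $0\notin\Theta$. Let $S$ consist of the new monomials together with $1,Y_1,\dots,Y_m$. Since $|S|=\nu+m+1<3m$, Lemma C.4 gives $\dim U\le2$.

The space $\ell U$ contains $\ell$, which has a nonzero constant term. So the multiples of $\ell$ supported on $S\setminus\{1\}$ form a space of dimension at most one. This space contains the coefficient of every power $x^\beta$ in $f$. It is therefore a line $\mathbb RF$, and $f=P(x)F$ for a polynomial $P$.

In particular $\dim U=2$, so Lemma C.4 gives $\nu\ge m$. If $P$ were nonconstant, Lemma C.1 would put all $\nu$ new parameters in $S_+$, which is impossible. Thus $f$ is a scalar multiple of $F$.

*Step 3: generically $\int F\ne0$.* Rescaling $Y$ by $c$ shows that we can write $F=\sum_\alpha b_\alpha(Y/c)^\alpha$, where the $b_\alpha$ depend only on $S$. Therefore
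$$\int F=\sum_\alpha b_\alpha I_\alpha\,(w/c)^\alpha,\qquad I_\alpha=\int\prod_i\varphi_{\theta_i}^{\alpha_i}.$$
The $I_\alpha$ that occur are positive and finite. So this is a nonzero Laurent polynomial in $w/c$, and its zero set is null. There are countably many sets $S$, and $(w,c)\mapsto w/c$ is a diffeomorphism from the open simplex times $(0,\infty)$ onto the positive orthant. Outside a null set of $(w,c)$ we get $\int f\ne0$, a contradiction. ∎

### C.6 Proof of Theorem 3.1

**Part (a).** For preferences, choose a regular value $c\in(0,\max p^\star)$ by Sard's theorem. In all cases, $V_c$ bounds a nonempty bounded open set. It thus contains a point $x_0$ off the line through $\theta_1$ and $\theta_2$. The gradients $\theta_1-x_0$ and $\theta_2-x_0$ are independent, so Assumption 3.4 holds. Theorems 3.5(a), 3.3 and 5.1 give $\mathcal R_n\asymp1/n$.

Put $L=2(k-m)+1$. We use the following moment comparison (Wu and Yang, 2020, Proposition 4). Suppose two probability measures are supported on a set of at most $2k$ points in a fixed interval, and each point is within a fixed distance $\delta$ of at most $L$ others. Then their $W_1$ distance is at most a constant times the $L$-th root of the largest difference between their first $2k-1$ moments.

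Let $\rho,\rho'$ be the mixing measures of $p,q$ near $p^\star$. By identifiability and compactness, each has an atom near every $\theta_i$. A union bound over a random direction gives a unit vector $u$ whose projection preserves, up to a constant, all distances among these atoms and the $\theta_i$. Each projected atom is then far from the atoms near at least $m-1$ of the $\theta_i$. So it is close to at most $L$ others.

The $j$-th projected moment of $\rho$ is $\int\mathrm{He}_j(\langle u,x\rangle)p(x)\,dx$, where $\mathrm{He}_j$ is the Hermite polynomial. By (3), the moment differences are $O(M)$. Hence
$$W_1(\rho,\rho')\lesssim M^{1/L},\tag{5}$$
and Theorem 3.3 gives $\mathcal R_n^W\lesssim n^{-1/L}$.

For the lower bound, choose $v\ne0$ with $\theta_1+v\in\Theta$. Replace $\delta_{\theta_1}$ by
$$2^{1-L}\sum_i\binom Li\delta_{\theta_1+i\varepsilon v},$$
summing once over even $i$ and once over odd $i$ in $\{0,\dots,L\}$. Both mixtures have $k$ components, and their mixing measures are at distance $\gtrsim\varepsilon$. The difference of the densities is a finite difference of order $L$, so $M\lesssim\varepsilon^L$. By (2) and Theorem 5.1, $H_{\rm obs}^2\lesssim\varepsilon^L$. Take $\varepsilon$ to be a small multiple of $n^{-1/L}$.

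**Part (b).** Let $b=\max_\Theta|\theta|$, so that $p\gtrsim e^{-|x|^2/2-b|x|}$. The model is also analytic in $L^2(e^{|x|^2/2+b|x|}dx)$, whose norm dominates the $L^1$ norm. The proof of (3) applies in this space and gives $H^2(p,q)\le\int(q-p)^2/p\lesssim M^2$.

Drawing $N$ samples from $\hat p$ therefore has total variation error at most $\sqrt N\,\mathbb EH(p,\hat p)\lesssim\sqrt N/n$. Conversely, compute $\tilde p$ from $N$ samples and draw $n$ labeled observations from it. By (1) and Theorem 5.1, the error is $\lesssim n\,\mathbb E[\|\tilde p-p\|_1+\operatorname{err}(p,\tilde p)]\lesssim n/\sqrt N$.

**Part (c).** Fix any $p^\star$, and note that $c<\max p^\star$. Since $d\ge2k$, the means of any two mixtures lie in a common affine hyperplane. Passing to the limit, each $f\in\mathcal T$ shares with $p^\star$ a one-dimensional Gaussian factor in some direction $v$. Thus $f/p^\star$ is constant along lines parallel to $v$.

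Every such line through $\{p^\star>c\}$ meets $V_c$. If $f$ is constant on $V_c$, it is proportional to $p^\star$ on an open set, and hence everywhere by analyticity. This is impossible, so (U) holds at every $p^\star$.

Covering the compact class by finitely many neighborhoods makes Theorem 3.3 uniform. With $L=2k-1$, the separation condition behind (5) is vacuous, so (5) holds globally. The lower bounds from part (a) apply at a single Gaussian, which satisfies Assumption 2.2. ∎

### C.7 Proof of Theorem 3.2

**Fast Rates.** For almost every $(\theta_i)$, the parameters are independent over $\mathbb Q$, and the gradients of $Q_{\theta_1}$ and $Q_{\theta_2}$ are independent outside a null set. By Sard's theorem and the coarea formula, almost every $c<\max p^\star$ is then a regular value satisfying Assumption 3.4.

Multiplying one component by $e^{\langle b,\,\cdot\,-x\rangle}$ changes the gradient of the unnormalized mixture at $x$ by a fixed positive multiple of $b$. By parametric transversality, almost every mixture therefore has nondegenerate critical points. Theorems 3.5(b), 3.3 and 5.1 give all the entries $n^{-1}$.

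**Slow Rates.** By (1), only lower bounds are needed.

Let $k\ge2m$. Choose a narrow Gaussian density $g$ with $\int g^2/p^\star<\infty$ and $\int p^\star g=c$. One exists by continuity, moving its mean from a global maximizer of $p^\star$ to infinity. For large $\Theta$, the model contains
$$p=\frac{p^\star+\varepsilon cg}{1+\varepsilon c},\qquad q=\frac{p^\star+\varepsilon p^\star g}{1+\varepsilon c}.$$
Here $q-p=\varepsilon(p^\star-c)g/(1+\varepsilon c)$, so $M\asymp\varepsilon$ and $H^2(p,q)\lesssim\varepsilon^2$.

Where the labels differ, $|p-c|\le|q-p|\lesssim\varepsilon$. This gives $|p^\star-c|\lesssim\varepsilon$, and then $|p-c|\le|q-p|\lesssim\varepsilon^2$. By Lemma B.2(b), $\operatorname{err}(p,q)\lesssim\varepsilon^2$. The two-point bound yields $\mathcal R_n\gtrsim n^{-1/2}$.

Let $k\ge m(m+3)/2$. For large $\Theta$, the model contains $q\propto p^\star+\varepsilon(p^\star)^2$. It induces the same preferences as $p^\star$, and $H(p^\star,q)\asymp\|q-p^\star\|_1\asymp\varepsilon$. Again $\mathcal R_n\gtrsim n^{-1/2}$.

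**One Component.** For preferences, use $q\propto(p^\star)^{1+\varepsilon}$. For qualities with $k\ge2$, the construction above applies. For $k=1$ the model is regular, and the tangent directions are the normalized functions $Pp^\star$ with $\deg P\le2$ and $\int Pp^\star=0$. A quadratic polynomial vanishes on the ellipsoid $V_c$ exactly when it is proportional to $\log(p^\star/c)$. Hence (Q) fails exactly when $\int p^\star\log p^\star=\log c$. ∎

## D Proofs of Section 4

Constants here do not depend on $\gamma$ or $\tau$. Put
$$\psi(M)^2=M^2+\frac{\gamma^2M^2}{M+\tau}.$$
Fix a ball containing the balls $B_j$ of Appendix C.1, and replace every observation outside it by a single dummy symbol. Let $\bar H$ be the resulting Hellinger distance. We show that $\bar H\asymp\psi(M)$ for $p,q$ near $p^\star$.

**Bounding $\bar H$ from Above.** On the ball, $|\log(q/p)|\le CM$ by (3), and the dummy symbol has probability bounded below. The samples thus contribute $O(M^2)$ to $\bar H^2$. With $\vartheta=\arcsin\sqrt W$ and $\xi=\log(p(X)/c)$, the labels contribute at most a constant times
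$$\mathbb E\big[(\vartheta(\xi+CM)-\vartheta(\xi-CM))^2\big].$$
For $\tau>0$, we have $0\le\vartheta'(v)\le\frac\gamma{2\tau}e^{-|v|/2\tau}$. For $\tau=0$, the function $\vartheta$ is a step of height at most $2\gamma$.

By Lemma B.2(b), $\xi$ has a bounded density on a fixed interval around $0$. That interval contributes $O(\gamma^2\min\{M,M^2/\tau\})$. Away from $0$ the derivative $\vartheta'$ is uniformly bounded, so the rest contributes $O(M^2)$.

**Bounding $\bar H$ from Below.** On some $B_j$, the function $\log(q/p)$ has constant sign and modulus $\asymp M$. This already gives $\bar H^2\gtrsim M^2$. Consider the points of $B_j$ where $\xi$ has the opposite sign and $|\xi|$ is at most a small multiple of $M+\tau$. By Lemma B.2(a), they have probability $\gtrsim M+\tau$. At these points, the two label probabilities differ by $\gtrsim\gamma M/(M+\tau)$. Hence $\bar H\gtrsim\psi(M)$.

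**The Minimax Rate.** We use the following result of Le Cam (1973) and Birgé (1983). If every Hellinger ball in a model can be covered by $K\ge2$ balls of half its radius, then some estimator has expected squared Hellinger error $O((\log K)/n)$.

By Lemma 2.3, $(\mathcal F,\|\cdot\|_1)$ is bi-Lipschitz to a subset of a Euclidean space. Also $\psi(\lambda M)\ge\sqrt\lambda\,\psi(M)$ for $\lambda\ge1$. So $\bar H$ has the covering property near $p^\star$ with bounded $K$, and some estimator has $\mathbb E\bar H^2\lesssim1/n$. Inverting $\psi$ gives
$$M\lesssim\min\{\bar H,\ \bar H^2/\gamma^2+\sqrt\tau\,\bar H/\gamma\},$$
which proves the upper bound.

For mixtures with $m\ge2$, take $q=p^\star+\varepsilon(\varphi_{\theta_1}-\varphi_{\theta_2})$. Then $M\asymp\varepsilon$, and $|\log(q/p^\star)|\lesssim\varepsilon$ on all of $\mathbb R^d$. The upper bound on $\bar H$ therefore holds without truncation, giving $H_{\rm obs}\lesssim\psi(\varepsilon)$. Taking $\varepsilon$ to be a small multiple of the claimed rate gives $H_{\rm obs}^2\le1/(4n)$. ∎

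## E Proofs of Section 5

**Disagreement.** Put $f=(q-p)/M$, which is uniformly bounded by (3). Quality labels can differ only if
$$|p(X)-c|\le M|f(X)|.\tag{6}$$
By Lemma B.2(b), this has probability $O(M)$. Preferences can differ only if
$$|p(X)-p(Y)|\le M|f(X)-f(Y)|.\tag{7}$$
For any sets $E,E'$, Cauchy–Schwarz gives
$$\mathbb P(X\in E,\ Y\in E',\ |p(X)-p(Y)|\le t)\le2t\,\|g_{p,E}\|_2\|g_{p,E'}\|_2.\tag{8}$$
By Lemma B.2(b) and (c), event (7) also has probability $O(M)$.

Thus $H_{\rm obs}^2\lesssim M$ by (2). Along a segment in $A$ leading to a different density, $\|p_a-p^\star\|_1$ takes every small positive value. The two-point bound gives $\mathcal R_n\gtrsim1/n$.

**Necessity.** Let $f_j=(q_j-p_j)/M_j$ converge to a tangent direction $f$ that violates the relevant condition. Since $p^\star>0$, dominated convergence gives
$$H^2(p_j,q_j)\le M_j\int|f_j|\,\frac{|q_j-p_j|}{q_j+p_j}=o(M_j).$$

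If (Q) fails, the points satisfying (6) approach the compact set $V_c$, on which $f=0$. The right side of (6) is then uniformly $o(M_j)$ at these points, so $\operatorname{err}(p_j,q_j)=o(M_j)$. If (U) fails with $f=\lambda$ on $V_c$, give $q_j$ the threshold $c+\lambda M_j$ and argue in the same way with $f_j-\lambda$.

If (P) fails, fix $\delta>0$ and take $E$ from Lemma B.2(c). Pairs in $E^2$ satisfying (7) approach the set $\{p^\star(x)=p^\star(y)\}\cap E^2$, on which $f(x)=f(y)$. By (8), they have probability $o(M_j)$. Pairs outside $E^2$ contribute $O(\delta M_j)$. Since $\delta$ is arbitrary, again $\operatorname{err}(p_j,q_j)=o(M_j)$.

In each case $H_{\rm obs}^2=o(M_j)$. At the sample sizes $n_j=\lfloor1/(4H_{\rm obs}^2)\rfloor$, the two-point bound gives $n_j\mathcal R_{n_j}\ge n_jM_j/4\to\infty$. ∎
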